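# The Power of a Bartender in an Extended El Farol Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitsche, Saad and Saia found the optimal mediator for an El Farol game with positive and negative network effects. That mediator has a confidential channel to every player. We ask what can be done by a *bartender*, who can only post notices for the whole town and speak to whoever is in the bar that night.

We consider the repeated non-atomic game with continuous costs, where every empty bar is worse than home and some bar is better than home at some attendance. We characterize exactly the discounted attendance distributions that a bartender can sustain in the limit of patient players. With one bar, they are the correlated equilibria that satisfy one further family of inequalities, and the best of them uses at most two configurations. With two or more bars, they include all correlated equilibria. The bartender's social cost can exceed that of the optimal one-shot mediator by an unbounded factor with one bar, and it can be smaller by an unbounded factor with two.

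## 1 Introduction

Selfish play can have a social cost far above the optimum. A mediator can reduce this cost by drawing an outcome from a correlated equilibrium [3] and telling each player only her own part. Secrecy is essential here: in a non-atomic game, advice that everybody hears can only select among Nash equilibria.

In this paper, we consider a mediator that cannot address or monitor any individual. Its only source of secrecy is that a player hears what is said in the place where she chooses to be.

Following Ashlagi et al. [2], we measure its quality by ratios of social costs. We write $NE$, $MED$ and $BAR$ for the least social cost per player of a Nash equilibrium, of a one-shot confidential mediator, and of our mediator.

### 1.1 El Farol Game

In the El Farol game [1], people decide each week whether to visit a bar that is unpleasant when crowded. In the extension of Mitsche, Saad and Saia [15], the bar may also be unpleasant when nearly empty. Their optimal mediator then sometimes advises everyone to stay home. A player who is advised to stay obeys because she fears an empty bar.

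**Motivation.** Nobody in this story has a confidential line to every resident. The bartender, however, can talk to his customers, and those at home do not hear him. Since the game is played every week, he can use one night's audience to organize later nights. The difficulty is that the audience selects itself, so a player may come just to listen. How much of the mediator's power does the bartender have?

**Formal Definition of the Game.** There is a continuum of players, and there are $m\ge1$ bars. Action $0$ is to stay home, at cost $1$. Action $j\ge1$ is to go to bar $j$, at cost $f_j(x_j)$, where $x_j$ is the fraction of players there. Throughout the paper we assume:

> **(A)** Every $f_j$ is continuous with $f_j(0)>1$, and $f_j(y)<1$ for some $j$ and some $y\in(0,1)$.

A *$(c,s_1,s_2)$-bar*, where $0<c<s_1$ and $s_2>0$, has the cost function of [15]:
$$
f(x)=\begin{cases}c-s_1x & 0\le x\le c/s_1,\\ s_2(x-c/s_1)& c/s_1\le x\le 1.\end{cases}
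$$
Such bars satisfy (A) when $c>1$. For one bar with $c\le1$, even a confidential mediator cannot improve on the best Nash equilibrium [15].

The game is repeated with discount factor $\delta\in(0,1)$. Every morning the bartender posts a public notice, and every night he makes a speech in each bar. Messages may be of any length.

**Our Contributions.** Under (A), we prove the following.

- We characterize, for every $m$, the discounted attendance distributions that a bartender can sustain as $\delta\to1$. The necessary conditions hold for every $\delta$, and our constructions are exact Nash equilibria of the repeated game.
- For one bar, we find the optimal distribution. Both $NE/BAR$ and $BAR/MED$ can be unbounded for a $(c,s_1,s_2)$-bar.
- For two or more bars, $BAR\le MED$. The ratio $MED/BAR$ can be unbounded for two $(c,s_1,s_2)$-bars.
- For one bar and any fixed $\delta$, every correlated equilibrium can be approximated from some night onward. Thus the loss with one bar vanishes if the early nights are not counted.

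**Paper Organization.** Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 presents the results, and Section 5 lists open problems. The constructions are in the appendices.

## 2 Related Work

### 2.1 Mediation Metrics

Ashlagi et al. [2] introduce the mediation value and the enforcement value. Mitsche et al. [15], the closest work to ours, compute both for one $(c,s_1,s_2)$-bar. Koessler et al. [11] study correlated equilibria of general non-atomic games. With complete information and a convex potential, they show that these are mixtures of Nash equilibria. All three papers assume confidential advice in a one-shot game.

### 2.2 Simulating a Mediator

Lehrer and Sorin [13] replace confidential advice by a public announcement, but their players send private messages to the mediator. Haghtalab et al. [8] study persuasion when private signals leak to other receivers. In our model there are no private messages in either direction, and each player's own actions determine what she hears. Our constructions use the one-time pad [17] and the standard splitting of a key into additive shares.

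### 2.3 Other Types of Mediators

Moulin and Vial [14] let players commit to the advice before seeing it, which gives the coarse correlated equilibria. Hubáček and Park [9] implement these when players can submit encrypted actions. Our players can do neither.

Future information serves as a reward in the principal–agent models of Ely and Szydlowski [6] and Ball [4]. Deviations that preserve a player's information are central to Lehrer's work on repeated games with unobservable actions [12]. We use both ideas. Our costly opening nights resemble the sacrifices that screen club members in Iannaccone [10].

Anti-folk theorems [7,16] give conditions under which players of a large repeated game act myopically, because their deviations go unnoticed. Deviations also go unnoticed here. Play need not be myopic, however, because a deviation changes what the deviator hears.

## 3 Definitions and Notations

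**Definition 1.** A *configuration* is a probability vector $x=(x_0,\dots,x_m)$. The *gain* of bar $j$ is $\Delta_j(x)=1-f_j(x_j)$, and $\Delta_0=0$. A *configuration distribution* $\mu$ is a probability measure on configurations. Its gain is $G(\mu)=\mathbf E_\mu[\sum_j x_j\Delta_j]$, and its social cost is $1-G(\mu)$.

A configuration distribution is a correlated equilibrium iff
$$
\mathbf E_\mu[x_a(\Delta_b-\Delta_a)]\le0\qquad\text{for all actions }a,b. \tag{1}
$$
This is the notion used in [5,11,15]. The least social cost subject to (1) is $MED$.

**Definition 2.** A *bartender* is a publicly known joint distribution of notices $N_t$ and speeches $Z_{j,t}$, for $t\ge0$ and $1\le j\le m$. Each is a finite or infinite string. All players read $N_t$ before acting on night $t$. A player who goes to bar $j$ hears $Z_{j,t}$ and sees the attendance there. A player who stays home learns nothing that night.

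**Definition 3.** A *plan* is a measurable rule that chooses each night's action $a_t$ from what the player has observed. A jointly measurable family of plans $(\sigma^i)_{i\in[0,1]}$ determines random configurations $X_0,X_1,\dots$, which no single player affects. Together with a bartender, it is a *$\delta$-equilibrium* if every $\sigma^i$ maximizes
$$(1-\delta)\,\mathbf E\sum_{t\ge0}\delta^t\Delta_{a_t}(X_t)$$
over all plans. Its *outcome* is the configuration distribution $(1-\delta)\sum_t\delta^t\,\mathrm{Law}(X_t)$.

**Definition 4.** A distribution $\mu$ is *attainable* if each weak neighborhood of $\mu$ contains the outcome of a $\delta$-equilibrium for all $\delta$ close enough to $1$. The least social cost of an attainable distribution is $BAR$.

When $m=1$, we write $x$ for $x_1$ and $\Delta(x)$ for $1-f_1(x)$. We also put
$$
w(x)=x(1-x)\Delta(x),\qquad h_k(x)=\sum_{l=0}^{k-1}(1-x)^l .
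$$
Note that $xh_k(x)=1-(1-x)^k$.

## 4 Our Results

We begin with two lemmas. The first gives necessary conditions on outcomes, and the second simplifies them for two configurations. Our main theorem then shows that the conditions are sufficient.

**Lemma 1.** *For every $\delta$, the outcome $\mu$ of a $\delta$-equilibrium satisfies*
$$
\mathbf E_\mu[\Delta_a]\le G(\mu)\quad(0\le a\le m),\qquad \mathbf E_\mu[x_0\Delta_j]\le0\quad(1\le j\le m). \tag{2}
$$
*If $m=1$, it also satisfies*
$$
\mathbf E_\mu[h_kw]\le0\qquad\text{for all }k\ge1. \tag{3}
$$

*Proof.* All players face the same optimization problem, so they all have the same gain. Averaging over players shows that this gain is $G(\mu)$. The plan that always takes action $a$ gives the first part of (2).

A player can also run $\sigma^i$ but go to bar $j$ whenever $\sigma^i$ stays, ignoring what she observes on those nights. Averaged over $i$, this plan gains $G(\mu)+\mathbf E_\mu[x_0\Delta_j]$. This gives the second part.

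Now let $m=1$. Given $k+1$ plans, a player can go whenever at least one of them would go. This is a valid plan, since by induction she has observed everything that any of them has observed. Draw the $k+1$ plans independently from the population. Given $X_t$, she goes on night $t$ with probability $1-(1-X_t)^{k+1}$. Her average gain is therefore
$$\mathbf E_\mu[(1-(1-x)^{k+1})\Delta]=G(\mu)+\mathbf E_\mu[h_kw],$$
and this is at most $G(\mu)$. ∎

For $m=1$, Conditions (1) and (2) are equivalent. Call $(u,v)$ an *admissible pair* if $0<u<v\le1$ and $\Delta(u)<0<\Delta(v)$. By (A), there is an admissible pair with $v<1$.

**Lemma 2.** *Let $m=1$, let $\mu$ be supported on an admissible pair, and suppose that $\mathbf E_\mu[w]\le0$. Then $\mathbf E_\mu[(1-x)\Delta]$ and all the numbers $\mathbf E_\mu[h_kw]$ are at most $\mathbf E_\mu[w]$.*

*Proof.* Each quantity is $\mathbf E_\mu[hw]$, where $h(x)=1/x$ or $h=h_k$. In both cases $h$ is nonincreasing and at least $1$. Since $w(u)<0$, we get $\mathbf E_\mu[hw]\le h(v)\mathbf E_\mu[w]\le\mathbf E_\mu[w]$. ∎

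For an admissible pair, let $\mu_{u,v}$ give probability $p$ to $u$ and $1-p$ to $v$, where
$$p=\frac{w(v)}{w(v)+|w(u)|}.$$
Then $\mathbf E_{\mu_{u,v}}[w]=0$, and substitution shows that the gain of $\mu_{u,v}$ is
$$
\Gamma(u,v)=\frac{v-u}{\dfrac{1-v}{u|\Delta(u)|}+\dfrac{1-u}{v\Delta(v)}}>0. \tag{4}
$$

**Theorem 1.** *Assume (A).*

1. *If $m=1$, then $\mu$ is attainable iff it is a correlated equilibrium that satisfies (3).*
2. *If $m\ge2$, then $\mu$ is attainable iff it satisfies (2).*

The proof is in Appendix A. The bartender posts encrypted advice for finitely many groups, and he gives out the shares of each group's key in the bars to which that group is sent. A player who misses one such visit loses the group's advice forever. With two bars, he can send any two groups to different bars on the same night, so that nobody follows both. With one bar, a player can follow many groups, and (3) says that this does not pay.

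**Theorem 2.** *Assume (A) and let $m=1$. Then*
$$BAR=1-\max\Gamma(u,v),$$
*where the maximum is over admissible pairs, and $\mu_{u,v}$ is optimal for a maximizing pair. For a $(c,s_1,s_2)$-bar with $c>1$, a maximizing pair has $0<u<(c-1)/s_1$ and $v\ge c/s_1$.*

*Proof.* By Lemma 2 and Theorem 1, every $\mu_{u,v}$ is attainable. For the converse, we maximize $G(\mu)$ subject only to $\mathbf E_\mu[w]\le0$, which is (3) for $k=1$. The maximum is positive by (4).

The possible points $(\mathbf E_\mu[w],G(\mu))$ form the convex hull of the compact planar set $\{(w(x),x\Delta(x))\}$. An optimal point lies on the boundary of this hull, so some optimal $\mu$ has at most two atoms. Let $v$ be an atom with the larger value of $x\Delta(x)$. Then $v\Delta(v)>0$.

**Case 1:** $v=1$. Then $G(\mu)\le\Delta(1)=\Gamma(u,1)$ for any small $u>0$.

**Case 2:** $v<1$. Then $w(v)>0$, so there is a second atom $u$ with $w(u)<0$. The constraint forces the probability of $u$ to be at least $p$. Hence $G(\mu)$ is at most the fraction in (4). Since $G(\mu)>0$, we have $u<v$, and the pair is admissible.

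For a $(c,s_1,s_2)$-bar, admissibility forces $u<(c-1)/s_1$. If $v<c/s_1$, then raising $v$ to $c/s_1$ increases the numerator of (4) and decreases its denominator. ∎

Thus the optimal distribution never leaves the bar empty, in contrast to [15]. Its threat is a dull night that some players actually attend. An empty night would cost nothing to a player who follows several groups.

**Corollary 1.** *Consider one $(c,s_1,s_2)$-bar with $c>1$. If $f(1)\ge1$, then $BAR<NE$. If $MED<NE$, then $MED<BAR$.*

*Proof.* We have $NE=\min(1,f(1))$ by [15], so the first claim follows from (4).

For the second, let $(u,v)$ be a maximizing pair. If $v=1$, then $BAR=f(1)=NE$. Otherwise $p>0$, and we move the atom $u$ to $0$. This strictly increases the gain. It preserves (1), because $\Delta(0)<(1-u)\Delta(u)$. ∎

The next two corollaries show that the gap between $BAR$ and $MED$ can be unbounded in either direction.

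**Corollary 2.** *For one $\left(1+\epsilon,\frac{1+\epsilon}{1-\epsilon^3},\epsilon^{-3}\right)$-bar, as $\epsilon\to0$,*
$$NE=1,\qquad BAR=4\epsilon+O(\epsilon^2),\qquad MED\le\epsilon^2+\epsilon^3 .$$
*Hence $NE/BAR\to\infty$ and $BAR/MED\to\infty$.*

*Proof.* Here $f(1)=1$, so $NE=1$. Give probability $\epsilon^2/(1+\epsilon^2)$ to attendance $0$ and the rest to attendance $1-\epsilon^3$. This satisfies (1) and costs at most $\epsilon^2+\epsilon^3$.

Now take a pair in the range given by Theorem 2, and let $d=\Delta(v)\in(0,1]$. Then $1-v=\epsilon^3d$ and $u|\Delta(u)|=u(\epsilon-s_1u)\le\epsilon^2/4$. For $\epsilon\le1/4$, Equation (4) gives
$$1/\Gamma\ge4\epsilon d+1/d\ge1+4\epsilon .$$
The pair $u=\epsilon/(2s_1)$, $v=1-\epsilon^3$ gives $1/\Gamma=1+4\epsilon+O(\epsilon^2)$. ∎

**Corollary 3.** *Under (A), if $m\ge2$, then $BAR\le MED$. Moreover, let $0<\epsilon\le1/20$, $z_1=1-2\epsilon^2$ and $z_2=\epsilon^2$. If there are two bars and bar $j$ is a $(2,2/z_j,1/\epsilon)$-bar, then*
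$$BAR\le4\epsilon^3\qquad\text{and}\qquad MED\ge\epsilon^2/27 .$$

*Proof.* Summing (1) over $a$ gives the first part of (2), and taking $a=0$ gives the second. So every correlated equilibrium is attainable.

In the example, let everyone stay home with probability $2\epsilon^3$. Otherwise use the configuration $(0,z_1,2\epsilon^2)$, where $f_1=0$ and $f_2=\epsilon$. The social cost is at most $4\epsilon^3$. Every constant action costs at least $4\epsilon^3$, and $\mathbf E[x_0\Delta_j]<0$ for both bars. Thus (2) holds.

By (1), a correlated equilibrium has $\mathbf E[x_2(f_2-f_1)]\le0$. Its social cost is therefore at least $\mathbf E[\Lambda]$, where
$$\Lambda=x_0+x_1f_1+x_2f_2+\frac{x_2(f_2-f_1)}{12\epsilon}.$$
We show that $\Lambda\ge\epsilon^2/27$ in every configuration. Note that $0\le f_1\le2$. If $x_2\ge3\epsilon$, then $f_2\ge2$, and so $\Lambda\ge6\epsilon$. If $x_2<3\epsilon$, then
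$$\Lambda\ge x_0+\left(x_1-\tfrac14\right)f_1+\frac{x_2f_2}{12\epsilon}.$$
When $x_1<1/4$, the right side is at least $\frac34-3\epsilon-\frac12\ge\frac1{10}$. Otherwise its three terms are nonnegative. The numbers $x_0$, $x_1-z_1$ and $x_2-z_2$ sum to $\epsilon^2$, so one of them is at least $\epsilon^2/3$. The corresponding term is then at least $\epsilon^2/3$, $\epsilon/6$ or $\epsilon^2/27$, respectively. ∎

### The discounting assumption

We have weighted the nights as the players do. The following theorem shows that this matters for one bar: Condition (3) places no restriction on the long run.

**Theorem 3.** *Assume (A), let $m=1$, and fix any $\delta\in(0,1)$. For every correlated equilibrium $\mu$ and every weak neighborhood $U$ of $\mu$, there is a $\delta$-equilibrium whose attendances, from some night onward, are independent with a common law in $U$.*

The proof is in Appendix B. By Lemma 1 and Theorem 1, the discounted social cost of these equilibria is still at least $BAR$.

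## 5 Conclusion

Under (A), we have determined what a bartender can sustain among patient players. With one bar he is at most as strong as the one-shot confidential mediator, since a customer can collect the advice of several people. With two bars he is at least as strong, since he can prevent this, and a customer who goes to the wrong bar loses his advice.

Several problems are left open. Does Theorem 1 hold without public notices? What is the least discounted social cost for a fixed $\delta$? Can the customers achieve the same outcomes with no bartender, by talking among themselves?

## References

1. Arthur, W.B.: Inductive reasoning and bounded rationality. American Economic Review 84 (1994)
2. Ashlagi, I., Monderer, D., Tennenholtz, M.: On the value of correlation. Journal of Artificial Intelligence Research 33 (2008)
3. Aumann, R.J.: Subjectivity and correlation in randomized strategies. Journal of Mathematical Economics 1 (1974)
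4. Ball, I.: Dynamic information provision: rewarding the past and guiding the future. Econometrica 91 (2023)
5. Díaz, J., Mitsche, D., Rustagi, N., Saia, J.: On the power of mediators. WINE (2009)
6. Ely, J.C., Szydlowski, M.: Moving the goalposts. Journal of Political Economy 128 (2020)
7. Green, E.J.: Noncooperative price taking in large dynamic markets. Journal of Economic Theory 22 (1980)
8. Haghtalab, N., Qiao, M., Yang, K.: Leakage-robust Bayesian persuasion. EC (2025). arXiv:2411.16624
9. Hubáček, P., Park, S.: Cryptographically blinded games: leveraging players' limitations for equilibria and profit. EC (2014)
10. Iannaccone, L.R.: Sacrifice and stigma: reducing free-riding in cults, communes, and other collectives. Journal of Political Economy 100 (1992)
11. Koessler, F., Scarsini, M., Tomala, T.: Correlated equilibria in large anonymous Bayesian games. arXiv:2107.06312
12. Lehrer, E.: Correlated equilibria in two-player repeated games with nonobservable actions. Mathematics of Operations Research 17 (1992)
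13. Lehrer, E., Sorin, S.: One-shot public mediated talk. Games and Economic Behavior 20 (1997)
14. Moulin, H., Vial, J.-P.: Strategically zero-sum games. International Journal of Game Theory 7 (1978)
15. Mitsche, D., Saad, G., Saia, J.: The power of mediation in an extended El Farol game. arXiv:1307.7122 (2013)
16. Pai, M.M., Roth, A., Ullman, J.: An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801
17. Shannon, C.E.: Communication theory of secrecy systems. Bell System Technical Journal 28 (1949)

## A Appendix - Proof of Theorem 1

Conditions (2) and (3) are preserved under weak limits, so they are necessary by Lemma 1. We prove sufficiency in four parts. The first replaces $\mu$ by advice for finitely many groups. The second delivers this advice from some night $T$ onward. The last two design the nights before $T$, which we call the *opening*, so that each player chooses to follow exactly one group.

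In both appendices, total gains are discounted sums without the factor $1-\delta$. We let $D=\max_{a,b,x}|\Delta_a(x)-\Delta_b(x)|$.

### A.1 The Reduction to Finitely Many Groups

Split the players into $K$ groups of equal mass. An *advice vector* $r\in\{0,\dots,m\}^K$ sends group $i$ to $r_i$ and produces a configuration $X$. For an exchangeable law of $r$, every group has the same expected gain $g=G(\mathrm{Law}(X))$. We call such a law *suitable* if, for some $\eta>0$,

- **(S1)** $\mathbf E[\Delta_a(X)]\le g-\eta$ for all actions $a$;
- **(S2)** $\mathbf E[\mathbf 1\{r_1=0\}\Delta_a(X)]\le0$ for all actions $a$;
- **(S3)** if $m=1$, then $\mathbf E[\max(r_1,\dots,r_k)\Delta(X)]\le g$ for $1\le k\le K$.

**Lemma 3.** *Let $\mu$ satisfy the conditions of Theorem 1, and let $U$ be an open neighborhood of $\mu$. For all large $K$, there is a suitable law with $\mathrm{Law}(X)\in U$.*

*Proof.* We first find a distribution that satisfies all the conditions with a common positive slack. For $m\ge2$, take $j$ and $y$ from (A). With a small probability send a fraction $y$ to bar $j$ and the rest home, and otherwise keep everyone home. For $m=1$, take $\mu_{u,v}$ with $v<1$ and slightly increase the probability of $u$. Then $G>0>\mathbf E[w]$, and Lemma 2 gives a slack independent of $k$. Mixing a little of this distribution into $\mu$, we may assume that $\mu$ itself has a common positive slack.

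Draw $x$ from $\mu$ and round it to a configuration $X$ with coordinates in $\frac1K\mathbb Z$, changing each by at most $1/K$. For $m=1$, take $X=\lceil Kx\rceil/K$. Let $r$ be uniform among the advice vectors that produce $X$. By uniform continuity, (S1), (S2) and $\mathrm{Law}(X)\in U$ hold for large $K$.

It remains to check (S3), which is an equality for one group. For $1\le k<K$,
$$
\mathbf E[\max(r_1,\dots,r_{k+1})\Delta(X)]-g=\mathbf E[(1-X)\Delta(X)\psi_k(X)], \tag{5}
$$
where
$$\psi_k(X)=1-\prod_{l=1}^k\Big(1-\frac{KX}{K-l}\Big)^{+}\ \ge\ 1-(1-x)^k .$$
Fix $\zeta>0$ such that $\Delta<0$ on $[0,2\zeta]$, and let $K\to\infty$.

If $x\le\zeta$, then $\Delta(X)<0$. So the integrand on the right of (5) is at most $h_k(x)w(x)+o(1)$, uniformly in $k$ and $x$.

If $x>\zeta$, the same bound holds because $\psi_k(X)=1-(1-x)^k+o(1)$ uniformly. Indeed, this is clear for bounded $k$, and for large $k$ both $\psi_k(X)$ and $1-(1-x)^k$ are within $(1-\zeta)^k$ of $1$.

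The slack in (3) now makes (5) negative for all $k$, once $K$ is large. ∎

### A.2 The Main Phase

Fix a suitable law. On night $t$, group $i$ is sent to $r_{i,t}$. For $t<T$, the advice vector $r_t$ is posted openly that morning. For $t\ge T$, the vectors $r_t$ are drawn from the suitable law, independently of each other and of the opening.

On every night $s\ge0$, the speech in bar $j$ is an array of symbols $Z_{j,s}(i,t)$, one for each group $i$ and each $t>s$. These symbols are uniform modulo $m+1$, and they are independent of each other and of the advice. For $t\ge T$, the notice lists, for each $i$,
$$
N_t(i)=r_{i,t}+\sum_{s<t:\ r_{i,s}\ne0}Z_{r_{i,s},s}(i,t)\pmod{m+1}. \tag{6}
$$
By induction, a member of group $i$ who has always obeyed can compute $r_{i,t}$. We assume that the population obeys, and we consider one player with an arbitrary plan.

She *follows* group $i$ at night $t$ if she was in bar $r_{i,s}$ on every night $s<t$ with $r_{i,s}\ne0$. Let $H_t$ be the set of groups she follows. These sets decrease with $t$. Night $t$ is a *lapse* if $H_{t+1}\ne H_t$.

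**Lemma 4.** *For $t\ge T$, let $\mathcal F_t$ be generated by $r_0,\dots,r_{t-1}$, her observations before morning $t$, and the symbols $N_t(i)$ with $i\notin H_t$. Then $r_t$ is independent of $\mathcal F_t$. Her action on night $t$ is determined by $\mathcal F_t$ and $(r_{i,t})_{i\in H_t}$.*

*Proof.* Fix a sequence of actions $a_0,\dots,a_{t-1}$, and call $Z_{j,s}(i,t)$ *unheard* if $j\ne a_s$. Earlier notices use no symbol with last index $t$, and attendances depend only on the advice. So neither the event that she takes these actions, nor her earlier observations on this event, depend on the unheard symbols or on $r_t$.

Condition on the earlier advice and her earlier observations. Then $r_t$ keeps its law, and the unheard symbols remain uniform and independent of each other and of $r_t$.

For each $i\notin H_t$, the sum in (6) contains an unheard symbol, and different groups use different symbols. Hence these $N_t(i)$ are jointly uniform and independent of $r_t$. For $i\in H_t$, the sum in (6) is $\mathcal F_t$-measurable. ∎

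**Lemma 5.** *Let $W=g/(1-\delta)$ and suppose that $\delta\eta/(1-\delta)\ge D$. Given her history in the opening, her expected total gain from night $T$ onward, discounted to night $T$, is at most*

1. *$W-\eta/(1-\delta)$, if $H_T$ is empty;*
2. *$W$, if $|H_T|=1$;*
3. *$W+KD$ for any $H_T$, if $m=1$.*

*An obedient player gains exactly $W$.*

*Proof.* We condition on $\mathcal F_t$ and apply Lemma 4. If $H_t$ is empty, her action is independent of $r_t$. By (S1), she gains at most $g-\eta$ that night. This proves the first bound.

Suppose that $H_t=\{i\}$. Correct her action to $r_{i,t}$ whenever $r_{i,t}\ne0$, and leave it unchanged otherwise. By (S2), the corrected action gains at most $g$ in expectation. The true action differs from it only at a lapse, where it gains at most $D$ more. After a lapse the first bound applies, so she loses at least $\delta\eta/(1-\delta)\ge D$. This proves the second bound.

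Finally, let $m=1$ and let $H_t$ be nonempty. Correct her action to going whenever a group in $H_t$ is sent. The corrected action either goes exactly on this event or always goes. By (S3) and (S1), it gains at most $g$ in expectation. The true action differs from it only at lapses, and there are at most $K$ lapses. ∎

### A.3 The Opening for One Bar

Take $K$ so large that $d=-\Delta(1/K)$ is positive. Choose an integer $L$ with $(L-1)d>KD$, and let $T=KL+1$.

On the first $KL$ nights, the groups are sent to the bar one at a time, in cyclic order. Let $\lambda_i$ be the sum of $\delta^t$ over the $L$ nights of group $i$, and let $\bar\lambda$ be the average of the $\lambda_i$. On night $KL$, a lottery selects the single group that is sent. It selects group $i$ with probability
$$q_i=\frac1K+\frac{\bar\lambda-\lambda_i}{\delta^{KL}}.$$
These numbers sum to $1$, and they are positive for $\delta$ near $1$.

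Every visit in the opening has gain $-d$. So every obedient player has expected total gain $\delta^TW-C$, where
$$C=d(\lambda_i+q_i\delta^{KL})=d(\bar\lambda+\delta^{KL}/K)\le d(L+1).$$
Now consider any plan, and condition on its history before the lottery. We use Lemma 5 with $\delta$ near $1$.

**Case 1:** $H_{KL}$ is empty. She gains at most $\delta^TW-\delta^T\eta/(1-\delta)$, which is less than $\delta^TW-C$.

**Case 2:** $|H_{KL}|\ge2$. She has made at least $2L$ visits, so she gains at most $\delta^TW+KD-2Ld\delta^{KL}$. By the choice of $L$, this is less than $\delta^TW-C$.

**Case 3:** $H_{KL}=\{i\}$. She has lost at least $d\lambda_i$. If the lottery selects $i$, she either loses $d\delta^{KL}$ by going, or loses the larger amount $\delta^T\eta/(1-\delta)$ by staying. So she gains at most $\delta^TW-C$.

Thus obedience is a $\delta$-equilibrium.

### A.4 The Opening for Several Bars

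Take $K=2^B$, label the groups by the words in $\{1,2\}^B$, and let $T=3B$. The opening has one block of three nights for each position in the word.

In a block, a group whose letter is $j$ is sent first to bar $j$ and then to bar $3-j$. On the third morning, one coin is tossed for all groups. With probability
$$q=\frac12+\frac{1-\delta}{2\delta^2}$$
each group is sent to its second bar again, and otherwise to its first. We have $q<1$ for $\delta$ near $1$.

Bars $1$ and $2$ each hold half of the players on every opening night. Moreover, $1+\delta^2(1-q)=\delta+\delta^2q$. So both letters give the same expected gain in a block, whatever happened earlier. A player who keeps following some group fixes her letter on the first night of each block. Hence all plans that keep $H_t$ nonempty have the same expected gain $V$ in the opening, and obedience gains $V+\delta^TW$.

Any two groups are sent to different bars on some opening night, so every plan has $|H_T|\le1$. Let $\pi$ be the probability that $H_T$ is empty. Modify the plan so that, just before it would lose its last groups, it starts obeying one of them. The modified plan gains $V$ in the opening, so the original gains at most $V+\pi TD$ there. By Lemma 5, its total gain is at most
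$$V+\delta^TW+\pi\Big(TD-\frac{\delta^T\eta}{1-\delta}\Big).$$
For $\delta$ near $1$ the last term is nonpositive, so obedience is a $\delta$-equilibrium.

In both constructions $T$ does not depend on $\delta$, and the outcome is within total variation distance $1-\delta^T$ of $\mathrm{Law}(X)$. It therefore lies in $U$ for all $\delta$ near $1$. This proves Theorem 1. ∎

## B Appendix - Proof of Theorem 3

Since $\delta$ is now fixed, the opening must be nearly free. We hold it just below the attendance at which the bar breaks even, and we repay it with one reward night.

By mixing as in Lemma 3, we may assume that $\mathbf E_\mu[x\Delta]>0>\mathbf E_\mu[(1-x)\Delta]$. Let $\tau$ be the smallest zero of $\Delta$, and take $y$ from (A). Then $0<\tau<y$. Fix $\gamma$ with $0<\gamma<y(y-\tau)$, and a closed interval $J\subset(0,1)$ centered at $y$ on which $\Delta>0$.

The opening has $R$ nights, and there are $K=R^5$ groups of unequal masses. Every $o(1)$ term refers to $R\to\infty$ and is uniform in the remaining choices.

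### B.1 The Groups

**Lemma 6.** *For large $R$, there are $\xi_1,\dots,\xi_K\in\{0,1\}^R$ with the following properties.*

1. *For every set $H$ of $k\ge1$ groups, the vectors $\xi_i$ with $i\in H$ together cover $(\tau h_k(\tau)+o(1))R$ coordinates.*
2. *Every vector $z$ whose coordinates are within $R^{-2}$ of $\tau$ equals $\sum_i\pi_i\xi_i$ for some probability vector with $0<\pi_i\le2/K$.*

*Proof.* Let the entries be independent Bernoulli variables of mean $\tau$. For each fixed $k_0$, Hoeffding's inequality and a union bound give the first property for all $k\le k_0$, with probability tending to $1$. Larger sets are handled by monotonicity, since $\tau h_{k_0}(\tau)\to1$ as $k_0\to\infty$.

Let $\bar\xi$ and $Q$ be the empirical mean and covariance matrix of the $\xi_i$. By Hoeffding's inequality, with probability tending to $1$, their entries are within $O(R^{-2})$ of those of $(\tau,\dots,\tau)$ and $\tau(1-\tau)I$. Then $Q$ is invertible, and $Q^{-1}$ has bounded $\ell_\infty$ operator norm. Put
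$$\pi_i=\frac{1+(\xi_i-\bar\xi)^{\mathsf T}Q^{-1}(z-\bar\xi)}{K}=\frac{1+O(1/R)}{K}.$$
Then $\sum_i\pi_i=1$ and $\sum_i\pi_i\xi_i=z$. ∎

### B.2 The Schedule

Let $\kappa>0$ be small, depending on $R$.

*The opening.* For $0\le t<R$, the intermediate value theorem gives $z_t\in[\tau-R^{-2},\tau)$ with $\delta^t\Delta(z_t)=-\kappa$. Give group $i$ the mass $\pi_i$ from Lemma 6, and send it on night $t$ iff $\xi_{i,t}=1$. Every opening visit then has discounted gain $-\kappa$.

All later advice is encrypted as in (6), with the sum restricted to $s<R$. The later advice vectors are independent of each other and of the speeches. So Lemma 4 holds with the same proof, with $H_t$ replaced by the fixed set $H=H_R$. In particular, a player's actions after the opening do not affect what she can decode.

*The reward night.* Let $\theta\in J^K$, to be chosen below, and let $\bar\theta=\sum_i\pi_i\theta_i$. On night $R$, with probability
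$$q=\frac{(1+\gamma)\kappa\tau R}{\delta^R\,y\,\Delta(\bar\theta)},$$
send each group $i$ independently with probability $\theta_i$. Otherwise send nobody. We take $\kappa$ so small that $q<1$ and $(1-q)\Delta(0)+qD<0$ for all $\theta$. Then a player prefers to stay when no group in $H$ is sent.

*The long run.* Choose $T>R$ with $\delta^TD/(1-\delta)\le\kappa$. Nobody is sent on the nights strictly between $R$ and $T$. On each night from $T$ onward, draw $x$ from $\mu$ and send each group independently with probability $x$.

### B.3 The Equilibrium

When the groups are sent independently, the attendance has variance at most $\sum_i\pi_i^2/4\le1/(2K)$. So for large $R$, the long-run law of the attendance lies in $U$. By the strict inequalities for $\mu$, a player who follows exactly one group also prefers to obey on every night from $T$ onward.

We measure total gains in units of $\kappa\tau R$. The nights from $T$ onward contribute $o(1)$ to the gain of any plan. By the variance bound, the reward night gives a player who follows $H$ at most
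$$\frac{1+\gamma}{y}\Big(1-\prod_{i\in H}(1-\theta_i)\Big)+o(1).$$
It gives an obedient member of group $i$ the positive amount $(1+\gamma)\theta_i/y+o(1)$. Hence obedience is optimal on that night too for a player who follows only group $i$.

The total gain from obeying group $i$ is therefore
$$\frac{(1+\gamma)\theta_i}{y}-1+e_i(\theta),$$
where $e_i$ is continuous and uniformly $o(1)$. For large $R$, the map with coordinates $y-y\,e_i(\theta)/(1+\gamma)$ sends $J^K$ into itself. We take $\theta$ to be a fixed point, which exists by Brouwer's theorem. Then every group gains exactly $\gamma$, and $\theta_i=y+o(1)$ for all $i$.

Finally, consider any plan and condition on its history in the opening. If $H$ is empty, she gains at most $o(1)$. If $H=\{i\}$, she has made all the opening visits of group $i$, and obedience is optimal afterwards, so she gains at most $\gamma$. If $|H|=k\ge2$, then by Lemma 6 she gains at most
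$$(1+\gamma)h_k(y)-h_k(\tau)+o(1)\ \le\ \frac{\gamma}{y}-(y-\tau)+o(1).$$
Here we used $h_k(y)\le1/y$ and $h_k(\tau)-h_k(y)\ge y-\tau$. The right side is negative for large $R$, by the choice of $\gamma$. So no plan gains more than $\gamma$, and obedience is a $\delta$-equilibrium. ∎
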